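\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{cnj}[thm]{Conjecture}

\begin{document}

\title[Non-block maxima in the 100 Swiss Francs Problem]
{Non-Block Local Maxima in the Higher Rank\\ 100 Swiss Francs Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The local maxima in Sturmfels' 100 Swiss Francs problem are symmetric
block matrices. We ask whether this remains true when the $n\times n$
table with diagonal entries $s$ and other entries $t$, where $s>t>0$, is
fitted in rank $r$. Symmetry persists if $s\le 2t$. The block form does
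not: for each fixed $r\ge2669$, block matrices make up an exponentially
small fraction of the strict local maxima as $n\to\infty$.
\end{abstract}
\maketitle

\section{The question and its statistical background}

Fix $s>t>0$, and consider the likelihood function
\begin{equation}\label{lik}
L(P)=\prod_{i=1}^n p_{ii}^s\times\prod_{i\ne j}p_{ij}^t
\end{equation}
on the set $\mM_{n,r}$ of nonnegative $n\times n$ matrices with entry sum
$1$ and rank at most $r$. The case $n=4$, $r=2$, $(s,t)=(4,2)$ is the 100
Swiss Francs problem of Sturmfels \cite{S}. For that case, Fienberg,
Hersh, Rinaldo and Zhou \cite{FHRZ} found seven local maxima numerically.
Up to a simultaneous permutation of rows and columns, they are
\[
\frac1{40}\begin{pmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{pmatrix}
\quad\text{and}\quad
\frac1{60}\begin{pmatrix}4&4&4&3\\4&4&4&3\\4&4&4&3\\3&3&3&6\end{pmatrix}.
\]
Zhu, Jiang and Gao \cite{ZJG} proved that the first is a global maximum,
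and conjectured the global maxima in rank two for other $n,s,t$.
Hauenstein, Rodriguez and Sturmfels \cite{HRS} computed all $191$ complex
critical points of the original problem, and confirmed the conjecture for
$n=4$ and $s>t$ by certified numerical computation.

The problem comes from the latent class model. Two observed variables
with $n$ states each are assumed to be independent given a hidden variable
with $r$ states. Their joint distribution is then a sum of $r$ nonnegative
matrices of rank at most one. We write $\mH_{n,r}\subseteq\mM_{n,r}$ for
the set of these distributions; see \cite{KRS} for the difference between
the two sets. The function (\ref{lik}) is the likelihood of a table in
which each agreement was seen $s$ times and each disagreement $t$ times.
Such models are usually fitted by local methods like the EM algorithm, so
all local maxima matter. We only consider local maxima with $L(P)>0$.

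The two matrices above have a simple meaning: the observed states are
sorted into groups, one for each hidden class. In general, put
$\varepsilon=(s-t)/t$, and let $J_m$, or just $J$, be the all-one matrix
of order $m$. We call $P$ a \emph{block matrix} if, after a simultaneous
permutation of rows and columns, it is proportional to
\[
J+\varepsilon\Big(\frac{J_{m_1}}{m_1}\oplus\cdots\oplus\frac{J_{m_r}}{m_r}\Big).
\]
This matrix has rank $r$ and exactly $r$ distinct rows. It is always a
strict local maximum on $\mM_{n,r}$ (Lemma \ref{sum}). There are at most
$r^n$ block matrices in $\mM_{n,r}$. Our question is:
\begin{center}
\emph{Is every local maximum of $L$ a block matrix?}
\end{center}

We have not found this question in the literature, but there are reasons
to expect a positive answer. In the limiting case $t=0$, the global
maximum in every rank is attained by a block diagonal matrix; see Lavi
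\cite{La}. For well separated Gaussian mixtures and for $k$-means, the
local optima approximately merge or split the true components
\cite{CSXZ,QZC}. Finally, the proof in \cite{ZJG} has two steps that look
general. It shows first that an optimal matrix is symmetric, and then that
its rows must repeat.

For the original exponents, the first step does extend to all sizes and
ranks, and needs only the critical equations.

\begin{thm}\label{symm}
Let $t<s\le2t$. For all $n$ and $r$, every local maximum of $L$ on
$\mM_{n,r}$ is symmetric and positive semidefinite. The same holds for
every critical point with positive entries.
\end{thm}

The second step does not extend, and the answer to the question is no. Let
$\mu(n,r)$ be the number of strict local maxima of $L$ on $\mM_{n,r}$ that
lie in $\mH_{n,r}$. Each of them is also a strict local maximum on the
latent class model.

\begin{thm}\label{main}
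Let $s>t>0$.
\begin{enumerate}
\item For every $r\ge2669$,
\[\liminf_{n\to\infty}\mu(n,r)^{1/n}>r^{3/2}.\]
In particular, for large $n$, block matrices make up a fraction less than
$r^{-n/2}$ of these local maxima.
\item For all sufficiently large $r$, the lower limit is at least
$8^{\,r^{1/4}}$.
\item For $(s,t)=(4,2)$, $n=2^{28}$ and $r=10796$, one of these local
maxima has pairwise distinct rows.
\end{enumerate}
\end{thm}

When the diagonal is heavy, there is a much smaller example. We do not
claim that it lies in the latent class model.

\begin{thm}\label{mcl}
If $s/t$ is sufficiently large, then $L$ has a local maximum on
$\mM_{275,23}$ whose $275$ rows are pairwise distinct.
\end{thm}

The matrices in Theorem \ref{main} are built from a generating set $S$ of
a binary vector space. Join two elements of $S$ when their sum is in $S$.
Roughly speaking, we get a local maximum when the second eigenvalue of
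this graph is sufficiently far below half of its degree. The graph is a
vertex link of a Cayley complex, and the threshold one half for links is
familiar from the work of Garland \cite{Ga} and \.Zuk \cite{Zu}. Binary
Cayley complexes with expanding links were constructed in
\cite{Go,DLW,Ma}. Matrices of low rank, which we use in one example, serve
as generators in \cite{Go}. Our criterion also involves the sums that fall
outside $S$, so we verify it directly and use no result of those papers.

Section \ref{gen} proves Theorem \ref{symm} and sets up a second
derivative test. Section \ref{constr} gives the construction, and Section
\ref{ex} applies it to prove Theorem \ref{main}. Section \ref{srg} proves
Theorem \ref{mcl}. We end with some comments and two conjectures.

\section{Proof of the theorems}

\subsection{General properties}\label{gen}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for
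the operator norm, $\circ$ for the entrywise product, and $\one$ for the
all-one vector. The symmetric and antisymmetric parts of a matrix $M$ are
$M_{\rm s}$ and $M_{\rm a}$, and its pseudoinverse is $M^+$.

Let $U=(u_{ij})=J+\varepsilon I$. We rescale $P$ to have entry sum
$n(n+\varepsilon)$, and work with
\[
l(P)=\sum_{i,j}(u_{ij}\ln p_{ij}-p_{ij}).
\]
For this entry sum, $l$ differs from $t^{-1}\ln L$ by a constant. Along
each ray of positive matrices, $l$ is largest at exactly this entry sum,
so the constraint on the sum can be dropped. A \emph{critical point} is a
matrix $P$ at which $l$ is stationary on the manifold of matrices of the
same rank as $P$.

For a positive matrix $P$, define $X=(x_{ij})$, $R$ and $\Gamma$ by
\begin{equation}\label{defs}
P=J+\varepsilon X,\qquad
R_{ij}=\frac{\delta_{ij}-x_{ij}}{p_{ij}},\qquad
\Gamma_{ij}=\frac{\varepsilon x_{ij}^2}{p_{ij}}.
\end{equation}
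The gradient of $l$ at $P$ is $\varepsilon R$, and
\begin{equation}\label{key}
X+R=\diag(1/p_{ii})+\Gamma .
\end{equation}

\begin{lem}\label{crit}
At a positive critical point, $RX^T=X^TR=0$, and the matrix $K=X+R$ is
doubly stochastic.
\end{lem}
\begin{proof}
The gradient is orthogonal to all tangent vectors $AP+PB$, so
$RP^T=P^TR=0$. The diagonal entries of these equations say that all row
and column sums of $X$ are $1$. Hence
$P\one=P^T\one=(n+\varepsilon)\one$, which gives $R\one=R^T\one=0$. Thus
$RX^T=X^TR=0$, and all row and column sums of $K$ are $1$. The entries of
$K$ are nonnegative by (\ref{key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{symm}]
Here $0<\varepsilon\le1$. Writing $x=x_{ii}$, we have
\[
0\le1-K_{ii}=\frac{\varepsilon x(1-x)}{1+\varepsilon x}.
\]
So $0\le x\le1$, and $1-K_{ii}\le x(1-x)/(1+x)\le\frac15$. By Gershgorin's
theorem, $K_{\rm s}\succeq\frac35I$. For $i\ne j$ we get
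$p_{ij}+p_{ij}^{-1}-2=\varepsilon K_{ij}\le\frac15$, and therefore
$1/\sqrt3<p_{ij}<\sqrt3$.

Let $M=X-R$. For $i\ne j$, put $w_{ij}=1/(p_{ij}p_{ji})\in(\frac13,3)$.
Then $R_{ij}-R_{ji}=-w_{ij}(x_{ij}-x_{ji})$. So the entries of $K_{\rm a}$
and $M_{\rm a}$ are those of $X_{\rm a}$ multiplied by $1-w_{ij}$ and
$1+w_{ij}$ respectively. Hence
\begin{equation}\label{half}
|K_{\rm a}|\le\tfrac12|M_{\rm a}|.
\end{equation}

By Lemma \ref{crit}, $M^TM=K^TK$, so $\|M\|=\|K\|\le1$. The same lemma
shows that $M^TK$ and $KM^T$ are symmetric. Adding the equations
$M^TK-K^TM=0$ and $KM^T-MK^T=0$ gives
\[
K_{\rm s}M_{\rm a}+M_{\rm a}K_{\rm s}=M_{\rm s}K_{\rm a}+K_{\rm a}M_{\rm s}.
\]
Taking the inner product with $M_{\rm a}$ yields
$\frac65|M_{\rm a}|^2\le2|K_{\rm a}||M_{\rm a}|$. Together with
(\ref{half}), this forces $M_{\rm a}=0$, and so $X_{\rm a}=0$.

An eigenvector of $X$ with a nonzero eigenvalue is killed by $R$. That
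eigenvalue is therefore an eigenvalue of $K$, and is positive. Thus $X$
and $P$ are positive semidefinite.
\end{proof}

From now on $\varepsilon>0$ is arbitrary. Suppose that $X$ is symmetric,
$X\one=\one$, the matrix $P=J+\varepsilon X$ is positive, and $RX=0$. Let
$\Pi$ and $F=I-\Pi$ be the orthogonal projections onto the range and the
kernel of $X$. We call $X$ \emph{stable} if, in addition, the quadratic
form
\begin{equation}\label{hess}
H(\Delta)=\tr(R\Delta X^+\Delta)
-\frac12\sum_{i,j}\frac{u_{ij}}{p_{ij}^2}\Delta_{ij}^2
\end{equation}
is negative definite on the space $\{\Delta:F\Delta F=0\}$.

\begin{lem}\label{test}
If $X$ is stable of rank $r$, then $P$ has rank $r$ and is a strict local
maximum of $l$ among matrices of rank at most $r$.
\end{lem}
\begin{proof}
The rank is $r$ because $P=X(J+\varepsilon I)$. A matrix $Y$ near $X$ has
rank at most $r$ exactly when its Schur complement on $\ker X$ vanishes.
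These matrices are therefore parametrized by
\begin{equation}\label{chart}
Y=X+\Delta+F\Delta X^+\Delta F+O(|\Delta|^3),\qquad F\Delta F=0.
\end{equation}
Since $R=FRF$, we have
$l(J+\varepsilon Y)=l(P)+\varepsilon^2H(\Delta)+O(|\Delta|^3)$. This is
less than $l(P)$ for small $\Delta\ne0$.

Now let $P'$ be near $P$ and have rank at most $r$. As in
\cite[Lemma 1]{ZJG}, we rescale its rows. If its row sums are
$(n+\varepsilon)e^{a_i}$, divide row $i$ by $e^{a_i}$ to obtain $P''$.
Then
\[
l(P')-l(P'')=(n+\varepsilon)\sum_i(a_i-e^{a_i}+1)\le0,
\]
with equality only if $P'=P''$. The column space of $P''$ contains $\one$,
so $Y=(P''-J)/\varepsilon$ has rank at most $r$. It is also near $X$. Thus
$l(P')\le l(P'')\le l(P)$, with equality throughout only if $P'=P$.
\end{proof}

\begin{lem}\label{sum}\
\begin{enumerate}
\item The matrix $X=J_m/m$ is stable, with $\|X^+\|=1$ and
$\|R\|\le m/(m+\varepsilon)$.
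\item Let $X_1,X_2,\dots$ be finitely many stable matrices, and let
$R_1,R_2,\dots$ be given by (\ref{defs}). If $\|R_i\|\,\|X_j^+\|<1$
whenever $i\ne j$, then $\bigoplus_iX_i$ is stable.
\end{enumerate}
In particular, a block matrix of rank $r$ is a strict local maximum on
$\mM_{n,r}$.
\end{lem}
\begin{proof}
(1) All entries of $P$ equal $p=1+\varepsilon/m$, and $R=(I-J/m)/p$. If
$F\Delta F=0$, then $\Delta=aJ+\one b^T+c\one^T$ with $b,c\perp\one$.
Substituting into (\ref{hess}) gives
\[
-2p^2H(\Delta)=m(m+\varepsilon)a^2+m|b-c|^2+\varepsilon(|b|^2+|c|^2).
\]

(2) The direct sum has $R=\bigoplus R_i$. Divide $\Delta$ into blocks
$\Delta^{ij}$, so that $F_i\Delta^{ij}F_j=0$. Then
\[
H(\Delta)=\sum_iH_i(\Delta^{ii})+\sum_{i\ne j}
\Big(\tr(R_i\Delta^{ij}X_j^+\Delta^{ji})-\tfrac12|\Delta^{ij}|^2\Big).
\]
Let $\tau<1$ bound the products $\|R_i\|\,\|X_j^+\|$ for $i\ne j$. The
trace above is at most
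$\frac\tau2(|F_i\Delta^{ij}\Pi_j|^2+|\Pi_j\Delta^{ji}F_i|^2)$. The sum of
these bounds is at most $\frac\tau2\sum_{i\ne j}|\Delta^{ij}|^2$, so $H$
is negative definite.
\end{proof}

\subsection{Construction of the local maxima}\label{constr}

Let $G$ be a finite vector space over $\FF_2$, and let
$S\subseteq G\setminus\{0\}$ span $G$. Suppose that the linear
automorphisms of $G$ preserving $S$ act transitively on $S$. Put
$S_0=S\cup\{0\}$ and $r=|S_0|$.

Let $A$ be the adjacency matrix of the graph on $S$ in which $a$ and $a'$
are adjacent when $a+a'\in S$. This graph is regular, say of degree
$\alpha$. Put $A_0=A-\frac{\alpha}{|S|}J$. For $b\notin S_0$, let $\nu(b)$
be the number of ordered pairs in $S\times S$ with sum $b$. For $b\in S_0$
put $\nu(b)=0$. Finally, let
\[
\beta=\max_b\nu(b),\qquad D_c=\diag\big(\nu(a+c)\big)_{a\in S}\quad(c\in G).
\]

\begin{asp}\label{asp}
The set $S$ satisfies
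\begin{enumerate}
\item $3\beta+9\le\alpha\le|S|/4$, and
\item $2A_0+3D_c\preceq(\alpha-8)I$ for every $c\in G$.
\end{enumerate}
\end{asp}

This assumption is in force throughout Section \ref{constr}. Take
$n=m|G|\ge\varepsilon r^2$, with $m$ an integer, and put
$h=\varepsilon/n$ and $\kappa=hr$. Part (1) gives $r\ge37$, so
\begin{equation}\label{small}
\kappa\le\tfrac1{37},\qquad\kappa^2\le h,\qquad\kappa\alpha\le\tfrac14.
\end{equation}
It also gives $|G|>r$, since $G=S_0$ would imply $\alpha=|S|-1$.

We index rows and columns by $m$ copies of the dual space of $G$. For
$b\in G$, define $\chi_b\in\RR^n$ by $\chi_b(i)=(-1)^{i(b)}$. These
vectors are orthogonal, have squared norm $n$, and satisfy
$\chi_b\circ\chi_c=\chi_{b+c}$. Our candidate is
\begin{equation}\label{cand}
X=\frac1n\sum_{b\in G}\lambda_b\chi_b\chi_b^T,\qquad
\lambda_b=\begin{cases}1&b=0,\\ \lambda&b\in S,\\ 0&b\notin S_0,\end{cases}
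\end{equation}
where $\lambda\in[\frac12,1]$ is to be chosen. This matrix has rank $r$
and satisfies $X\one=\one$. Since $S$ spans $G$, it has exactly $|G|$
distinct rows. Its diagonal entries all equal $d=(1+\lambda|S|)/n$, and
$\varepsilon|x_{ij}|\le\varepsilon d\le\kappa$. So $P=J+\varepsilon X$ is
positive. We write $p=1+\varepsilon d$ and
\[
N=\frac1n\sum_b\nu(b)\chi_b\chi_b^T .
\]

\begin{lem}\label{lambda}
There is a $\lambda\in[1-2\kappa,1]$ for which $RX=0$. For this $\lambda$
we have $R\succeq0$, $\|R\|<1$, and
\begin{equation}\label{gap}
\frac{z^TRz}{\lambda}\le\Big(1-h\big(\alpha-\tfrac23\big)\Big)|z|^2+h\,z^TNz
\qquad(z\in\ker X).
\end{equation}
\end{lem}
\begin{proof}
By (\ref{key}), $R=I/p-X+\Gamma$. The entry $\Gamma_{ij}$ depends only on
the sum of the functionals $i$ and $j$. Hence each $\chi_b$ is an
eigenvector of $\Gamma$ and of $R$, say with eigenvalues $\gamma_b$ and
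$\rho_b$. We have
\[
\rho_0=\varepsilon\Big(\sum_j\frac{x_{ij}^2}{p_{ij}}-\frac dp\Big),
\qquad\sum_jx_{ij}^2=\frac{1+\lambda^2|S|}{n}.
\]
At $\lambda=1$ we get $\rho_0\ge0$, because $p_{ij}\le p$. At
$\lambda=\frac12$ we get $\rho_0<0$, because
$(1+|S|/4)/(1-\kappa)<(1+|S|/2)/(1+\kappa)$. Choose $\lambda$ with
$\rho_0=0$. By transitivity, $\rho_a$ is the same for all $a\in S$. Since
\[
0=\sum_{i,j}(\delta_{ij}-x_{ij})=\tr(RP)
=(n+\varepsilon)\rho_0+\varepsilon\lambda|S|\rho_a,
\]
we find $\rho_a=0$. Thus $RX=0$.

The matrix $\Gamma$ is nonnegative with row sums
$\gamma_0=1-1/p\le\kappa$. So $X+R=I/p+\Gamma\succeq(1-2\kappa)I$. This
gives $\lambda\ge1-2\kappa$ and $R\succeq0$.

Next, $\Gamma=\varepsilon X\circ X-\varepsilon X\circ\Gamma$. The absolute
row sums of $\varepsilon X\circ\Gamma$ are at most $\kappa^2\le h$, so its
norm is at most $h$. The matrix $\varepsilon X\circ X$ has eigenvalue
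$h(2\lambda+\lambda^2\alpha)$ on $\chi_a$ for $a\in S$, and it agrees with
$h\lambda^2N$ on $\ker X$. Therefore, for $a\in S$ and $z\in\ker X$,
\begin{align*}
1/p&=\lambda-\gamma_a\le\lambda-h(2\lambda+\lambda^2\alpha)+h,\\
z^TRz&\le(1/p+h)|z|^2+h\lambda^2z^TNz.
\end{align*}
Combining the two, we get
\[
\frac{z^TRz}{\lambda}\le
\Big(1-h\big(\lambda\alpha+2-\tfrac2\lambda\big)\Big)|z|^2+h\,z^TNz.
\]
By (\ref{small}), $\lambda\alpha\ge\alpha-\frac12$ and
$\frac2\lambda-2\le\frac4{35}$, which proves (\ref{gap}). Finally
$\|N\|\le\beta<\alpha-\frac23$, so $\|R\|<1$.
\end{proof}

We fix this $\lambda$. The next lemma is the main step.

\begin{lem}\label{stable}
The matrix $X$ in (\ref{cand}) is stable.
\end{lem}
\begin{proof}
Since $H(\Delta^T)=H(\Delta)$, we have
$H(\Delta)=H(\Delta_{\rm s})+H(\Delta_{\rm a})$. If $\Delta\ne0$ is
antisymmetric, then $\tr(R\Delta X^+\Delta)=-\tr(R\Delta X^+\Delta^T)\le0$,
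and so $H(\Delta)<0$.

Let $\Delta$ be symmetric with $F\Delta F=0$. Write
\[
\Delta=\Delta_0+W,\qquad\Delta_0=\Pi\Delta\Pi,\qquad
W=Z+Z^T,\qquad Z=F\Delta\Pi .
\]
Then $|W|^2=2|Z|^2$ and $|\Delta|^2=|\Delta_0|^2+2|Z|^2$. We have
$X^+\preceq I/\lambda$, and $p_{ij}^{-2}\ge1-2\varepsilon x_{ij}$ by
convexity. Hence
\[
H(\Delta)\le\frac{\tr(Z^TRZ)}\lambda-|Z|^2-\frac{|\Delta_0|^2}2
+\varepsilon\sum_{i,j}x_{ij}\Delta_{ij}^2
-\frac{\varepsilon}{2p^2}\sum_i\Delta_{ii}^2 .
\]

We first separate $\Delta_0$ from the last two sums. Since
$\varepsilon|x_{ij}|\le\kappa$ and $\kappa^2\le h$,
\[
\varepsilon\sum_{i,j}x_{ij}(\Delta_{ij}^2-W_{ij}^2)
\le\kappa|\Delta_0|^2+2\kappa|\Delta_0||W|
\le\big(\kappa+\tfrac25\big)|\Delta_0|^2+5h|Z|^2 .
\]
Also $\Delta_{ii}^2\ge\frac23W_{ii}^2-2(\Delta_0)_{ii}^2$. Since
$(\Delta_0)_{ii}=\langle\Pi e_i,\Delta_0e_i\rangle$ and $|\Pi e_i|^2=r/n$,
we have $\varepsilon\sum_i(\Delta_0)_{ii}^2\le\kappa|\Delta_0|^2$. As
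$1\le p^2\le\frac43$, it follows that
\[
-\frac{\varepsilon}{2p^2}\sum_i\Delta_{ii}^2
\le-\frac\varepsilon4\sum_iW_{ii}^2+\kappa|\Delta_0|^2.
\]
Thus
\begin{equation}\label{reduce}
H(\Delta)\le-\big(\tfrac1{10}-2\kappa\big)|\Delta_0|^2+5h|Z|^2+Q,
\end{equation}
where
\[
Q=\frac{\tr(Z^TRZ)}\lambda-|Z|^2
+2\varepsilon\sum_{i,j}x_{ij}(Z_{ij}^2+Z_{ij}Z_{ji})
-\varepsilon\sum_iZ_{ii}^2 .
\]

To estimate $Q$, write $Z=n^{-1/2}\sum_{a\in S_0}z_a\chi_a^T$ with
$z_a\in\ker X$, and put $y_a=z_a\circ\chi_a$. Then
$|Z|^2=\sum|y_a|^2$ and $\tr(Z^TRZ)=\sum z_a^TRz_a$. With $a,a',e$ running
over $S_0$, we compute
\begin{align*}
\varepsilon\sum_iZ_{ii}^2&=h\Big|\sum_ay_a\Big|^2,\\
\varepsilon\sum_{i,j}x_{ij}Z_{ij}^2
&=h\sum_{a,a'}\lambda_{a+a'}\langle y_a,y_{a'}\rangle,\\
\varepsilon\sum_{i,j}x_{ij}Z_{ij}Z_{ji}
&=\frac hn\sum_{a,a',e}\lambda_e
\langle z_a,\chi_{a'+e}\rangle\langle z_{a'},\chi_{a+e}\rangle\\
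&\le\frac hn\sum_{a,a',e}\langle z_a,\chi_{a'+e}\rangle^2
=h\sum_az_a^TNz_a .
\end{align*}
The inequality uses $xy\le(x^2+y^2)/2$ and $0\le\lambda_e\le1$. The last
equality holds because $z_a\perp\chi_b$ for $b\in S_0$, while each
$b\notin S_0$ occurs $\nu(b)$ times as $a'+e$. Together with (\ref{gap}),
this gives
\begin{equation}\label{Q}
\begin{split}
\frac Qh\le{}&-\big(\alpha-\tfrac23\big)\sum_a|y_a|^2+3\sum_az_a^TNz_a\\
&+2\sum_{a,a'}\lambda_{a+a'}\langle y_a,y_{a'}\rangle-\Big|\sum_ay_a\Big|^2 .
\end{split}
\end{equation}

Expand the $y_a$ in an orthonormal basis of $\RR^n$ that contains all the
vectors $\chi_c/\sqrt n$. Since
$z_a^TNz_a=\frac1n\sum_c\nu(a+c)\langle y_a,\chi_c\rangle^2$, the right
side of (\ref{Q}) splits into one term for each basis vector. Fix the
basis vector $\chi_c/\sqrt n$. Let $\eta_0$ be its coefficient in $y_0$,
let $\eta\in\RR^S$ list its coefficients in the other $y_a$, and put
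$\sigma=\sum_{a\in S}\eta_a$. Its term is
\begin{equation}\label{term}
\begin{split}
&-\big(\alpha-\tfrac83\big)(\eta_0^2+|\eta|^2)+\eta^T(2\lambda A+3D_c)\eta\\
&\qquad+3\nu(c)\eta_0^2+4\lambda\eta_0\sigma-(\eta_0+\sigma)^2 .
\end{split}
\end{equation}
For the remaining basis vectors, the nonnegative contributions of $D_c$
and $\nu(c)$ are absent, so the bound below covers them too.

By Assumption \ref{asp},
\[
2\lambda A+3D_c
=\lambda(2A_0+3D_c)+3(1-\lambda)D_c+\frac{2\lambda\alpha}{|S|}J
\preceq(\alpha-8)I+\tfrac12J .
\]
Moreover, $3\nu(c)\le\alpha-9$, and
\[
\tfrac12\sigma^2+4\lambda\eta_0\sigma-(\eta_0+\sigma)^2
=-\tfrac12\sigma^2+(4\lambda-2)\eta_0\sigma-\eta_0^2\le\eta_0^2 .
\]
So (\ref{term}) is at most $-\frac{16}3(\eta_0^2+|\eta|^2)$. Summing over
the basis gives $Q\le-\frac{16}3h|Z|^2$, and (\ref{reduce}) becomes
\[
H(\Delta)\le-\big(\tfrac1{10}-2\kappa\big)|\Delta_0|^2-\tfrac h3|Z|^2 .
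\]
This is negative for $\Delta\ne0$, by (\ref{small}).
\end{proof}

We now adjoin blocks, in order to reach other sizes and ranks, and check
that the result lies in the latent class model.

\begin{lem}\label{extend}
Let $k\ge0$, and let $m_1,\dots,m_k$ be positive integers with
$2r(m_j+\varepsilon)<n$. Then
\[
P'=J+\varepsilon\Big(X\oplus\frac{J_{m_1}}{m_1}\oplus\cdots\oplus\frac{J_{m_k}}{m_k}\Big)
\]
is a strict local maximum of $l$ among matrices of rank at most $r+k$. It
is a sum of $r+k$ nonnegative matrices of rank one.
\end{lem}
\begin{proof}
The hypothesis gives $m_j/(m_j+\varepsilon)<1-2\kappa\le\lambda$. Since
$\|X^+\|=1/\lambda$ and $\|R\|<1$, the first claim follows from Lemmas
\ref{stable}, \ref{sum} and \ref{test}.

For the second, let $v_i=(\chi_a(i))_{a\in S}\in\RR^{r-1}$. Choose the
vertices $w_1,\dots,w_r$ of a regular simplex in $\RR^{r-1}$ with
$\sum w_j=0$ and $\sum w_jw_j^T=rI$. Then $|v_i|^2=|w_j|^2=r-1$, so the
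$n\times r$ matrix $C$ with entries
$C_{ij}=1+\langle v_i,w_j\rangle/(r-1)$ is nonnegative. It satisfies
\[
C\one=r\one,\qquad CC^T=rJ+\frac r{(r-1)^2}\sum_{a\in S}\chi_a\chi_a^T .
\]
Put $\tau=h\lambda(r-1)^2\le1$. Then $J+\varepsilon X=CMC^T$, where
\[
M=\frac\tau rI+\frac{1+h-\tau}{r^2}J_r
\]
is nonnegative. Let $C'$ be the direct sum of $C$ and the all-one columns
of lengths $m_1,\dots,m_k$. Let $M'$ have diagonal blocks $M$ and
$J_k+\varepsilon\diag(1/m_j)$, and all other entries $1/r$. Then
$P'=(C'M')C'^T$ is a product of nonnegative matrices with inner dimension
$r+k$.
\end{proof}

\subsection{Two families of examples}\label{ex}

It remains to find sets that satisfy Assumption \ref{asp}. The first
family gives the explicit numbers in Theorem \ref{main}.

\begin{lem}\label{bivec}
Let $k\ge7$, $G=\bigwedge^2\FF_2^k$, and let $S$ be the set of nonzero
elements $x\wedge y$. Then Assumption \ref{asp} holds, and
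\[
|S|=(2^k-1)(2^k-2)/6,\qquad|G|=2^{k(k-1)/2}.
\]
\end{lem}
\begin{proof}
The elements of $S$ correspond to the lines of the projective space of
$\FF_2^k$, on which $GL_k(\FF_2)$ is transitive. Two distinct lines are
adjacent exactly when they meet. The point-line incidence matrix $B$
therefore satisfies $B^TB=A+3I$ and $BB^T=(2^{k-1}-2)I+J$. So
$\alpha=3\cdot2^{k-1}-6$, and the largest eigenvalue of $A_0$ is
$2^{k-1}-5$.

If $\nu(b)>0$, then $b$ has rank four. It determines a subspace of
dimension four, which contains both lines of any decomposition of $b$.
Such a subspace has $35\cdot16$ ordered pairs of skew lines. Their sums
are spread evenly over its $63-35=28$ elements of rank four. Hence
$\beta=20$.

Condition (1) now reads $69\le\alpha\le|S|/4$, which holds for $k\ge7$.
Condition (2) follows from $2(2^{k-1}-5)+60\le\alpha-8$, which is
equivalent to $2^{k-1}\ge64$.
\end{proof}

In the second family, $|G|$ is much larger in terms of $|S|$. Put $q=2^k$.
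We identify subsets of $\FF_2^k$ with their indicator vectors, and call an
affine subspace of dimension $j$ a \emph{$j$-flat}. Let $S$ be the set of
$3$-flats. The affine group is transitive on $S$, and
\[
|S|=q(q-1)(q-2)(q-4)/1344 .
\]
The span $G$ of $S$ is the Reed--Muller code of order $k-3$. It has
dimension $q-1-k-\binom k2$ and minimum weight $8$ \cite[Chapter 13]{MS}.

\begin{lem}\label{flats}
For large $k$, the set of $3$-flats satisfies Assumption \ref{asp}.
\end{lem}
\begin{proof}
Two $3$-flats are adjacent exactly when they meet in a $2$-flat, so
$\alpha=14(q/4-2)$. To find the spectrum of $A$, fix a linear functional
$\xi$ on $\FF_2^k$, and a function $g$ on the three-dimensional subspaces
of $\ker\xi$. Define $f$ on $S$ by
\[
f(x+V)=\begin{cases}(-1)^{\xi(x)}g(V)&V\subseteq\ker\xi,\\
0&\text{otherwise.}\end{cases}
\]
As $\xi$ varies, these spaces of functions form an orthogonal
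decomposition of $\RR^S$. The flat $x+V$ has two neighbors with direction
$V'$ for each $V'$ with $\dim(V\cap V')=2$. Their values under $f$ are
equal if $V\subseteq\ker\xi$, and cancel otherwise. So $A$ acts on $g$ as
twice the adjacency matrix of the Grassmann graph of three-dimensional
subspaces of $\ker\xi$.

If $\dim\ker\xi=e\ge6$, that graph is connected and has eigenvalues
\[
2^{i+1}(2^{3-i}-1)(2^{e-3-i}-1)-(2^i-1),\qquad0\le i\le3,
\]
by \cite[Theorem 9.3.3]{BCN}. Here $e=k$ once and $e=k-1$ for $q-1$
choices of $\xi$. Thus $A$ has the simple eigenvalue $\alpha$ and the
eigenvalue $\frac74q-28=\frac\alpha2-14$ with multiplicity $q-1$. All its
other eigenvalues are at most $\frac32q-26$. Let $E$ be the orthogonal
projection onto the eigenspace of $\frac\alpha2-14$. For $y\in\RR^S$, put
$y'=Ey$ and $y''=y-y'$. Then
\begin{equation}\label{room}
y^T\big((\alpha-8)I-2A_0\big)y\ge20|y'|^2+\big(\tfrac q2-8\big)|y''|^2 .
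\end{equation}

By transitivity, each diagonal entry of $E$ is $(q-1)/|S|=O(q^{-3})$. So
$(y'_a)^2=O(q^{-3})|y'|^2$ for each $a$. Lemma \ref{rare} below shows that
$\beta=O(1)$, and that $T_c=\{a\in S:\nu(a+c)>2\}$ has $O(q^2)$ elements,
uniformly in $c$. Hence
\begin{align*}
3y^TD_cy&\le6|y|^2+6\beta\sum_{a\in T_c}\big((y'_a)^2+(y''_a)^2\big)\\
&\le\big(6+O(q^{-1})\big)|y'|^2+O(1)|y''|^2 .
\end{align*}
Comparison with (\ref{room}) proves condition (2) for large $q$. Condition
(1) holds because $\beta$ is bounded, $\alpha$ has order $q$, and $|S|$
has order $q^4$.
\end{proof}

\begin{lem}\label{rare}
For the set of $3$-flats,
\begin{enumerate}
\item $\beta\le\binom{16}4$,
\item if $\nu(b)>2$, then $b$ lies in a $5$-flat, and
\item $|T_c|=O(q^2)$, with an absolute constant.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $b=f+f'\notin S_0$ with $f,f'\in S$. Then $|f\cap f'|\le2$, so at
least six points of $f$ lie in $b$. Thus $f$ is the affine span of four of
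the at most $16$ points of $b$.

(2) Suppose also that $b=g+g'$ with $g,g'\in S$ and $g\notin\{f,f'\}$. At
least six points of $g$ lie in $f\cup f'$, so we may assume that
$|g\cap f|\ge3$. Then $g\cap f$ is a $2$-flat, and $e=f+g=f'+g'$ is in
$S$. The flat $e$ is adjacent to both $f$ and $f'$. Hence the affine span
of $e\cup f\cup f'$ has dimension at most five.

(3) If $T_c$ is not empty, then $c\ne0$ and $c$ is a sum of three flats.
So $c$ has between $8$ and $24$ points. Only $O(q^2)$ flats in $S$ contain
two points of $c$. Let $a\in T_c$ contain at most one. Then $a+c$ contains
at least seven points of $a$ and at least seven points of $c$. By (2),
some $5$-flat contains $a+c$. It therefore contains all of $a$, and four
affinely independent points of $c$. There are $O(q^2)$ such $5$-flats, and
each contains a bounded number of $3$-flats.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
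Suppose that $S$ satisfies Assumption \ref{asp} and that $r\ge|S|+2$. Put
$g=|G|$ and $j=r-|S|-1\ge1$. Write a large $n$ as $mg+n'$ with
$j\le n'<j+g$, and split $n'$ into $j$ positive parts. Apply Lemma
\ref{extend} to the matrix (\ref{cand}) of order $mg$ and to these parts.
Its hypotheses hold for large $n$. After scaling, we obtain a strict local
maximum on $\mM_{n,r}$ that lies in $\mH_{n,r}$.

Its first $mg$ rows fall into $g$ classes of $m$ equal rows. A
simultaneous permutation of rows and columns preserves $L$, $\mM_{n,r}$
and $\mH_{n,r}$, and different partitions into classes give different
matrices. Therefore
\[
\mu(n,r)\ge\frac{(mg)!}{(m!)^g\,g!},\qquad\text{and so}\qquad
\liminf_{n\to\infty}\mu(n,r)^{1/n}\ge|G|.
\]

(1) In Lemma \ref{bivec}, $k=7$ gives $|S|=2667$. For $r\ge2669$, take the
largest $k$ with $|S|+2\le r$. Then $k\ge7$ and $r<4^k$, so
$|G|\ge8^k>r^{3/2}$.

(2) Use Lemma \ref{flats} with the largest $q=2^k$ such that
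$q^4\le1344r$. For large $r$ we have $|S|+2\le r$. Also
$q>(84r)^{1/4}>3.02\,r^{1/4}$, so $\dim G\ge3r^{1/4}$ for large $r$.

(3) Here $\varepsilon=1$. In Lemma \ref{bivec}, $k=8$ gives $|S_0|=10796$
and $|G|=2^{28}>10796^2$. So we may take $m=1$ in (\ref{cand}), and apply
Lemma \ref{extend} with no extra blocks.
\end{proof}

\subsection{Approach via a strongly regular graph}\label{srg}

For Theorem \ref{mcl} we start at $t=0$, where a maximum may have zero
entries, and use a pattern of zeros that admits no deformation.

Let $B$ be the adjacency matrix of the McLaughlin graph. It has $275$
vertices, and its eigenvalues are $112,2,-28$ with multiplicities
$1,252,22$. The graph induced on the neighbors of any vertex has
eigenvalues $30,2,-10$ with multiplicities $1,90,21$. Both graphs are
regular; see \cite{BV}. In this section we put
\[
X=J+2I-B .
\]
Its entries are $3$ on the diagonal, $0$ on edges, and $1$ elsewhere. In
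particular, its rows are distinct and $X\circ X=X+6I$. Its eigenvalues are
$165,0,30$ with multiplicities $1,252,22$. So $X=VV^T$, where $V$ has rows
$v_i\in\RR^{23}$. The projection $F$ onto $\ker X$ is given by
\begin{equation}\label{proj}
30F=B+28I-\tfrac{28}{55}J .
\end{equation}
The Gram matrix of the vectors $v_j$ with $j\sim i$ has eigenvalues
$84,0,12$ with multiplicities $1,90,21$. These vectors therefore span the
$22$-dimensional space $v_i^\perp$, and
\begin{equation}\label{frame}
\sum_{j:\,j\sim i}\langle z,v_j\rangle^2\ge12|z|^2\qquad(z\perp v_i).
\end{equation}

Let $\mathcal Y$ be the set of nonnegative matrices of order $275$ and
rank at most $23$ that have the same entry sum as $X$.

\begin{lem}\label{tzero}
The matrix $X$ is a strict local maximum of $\varphi(Y)=\sum_i\ln y_{ii}$
on $\mathcal Y$.
\end{lem}
\begin{proof}
Otherwise there are matrices $Y_k=X+\tau_k\Delta_k\in\mathcal Y$ with
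$\varphi(Y_k)\ge\varphi(X)$, $\tau_k\downarrow0$, $|\Delta_k|=1$ and
$\Delta_k\to\Delta$. As in (\ref{chart}),
\[
F\Delta_kF=\tau_kF\Delta_kX^+\Delta_kF+O(\tau_k^2),
\]
so $F\Delta F=0$. By (\ref{proj}),
$28\tr\Delta_k=30\tr(F\Delta_k)-\langle B,\Delta_k\rangle$. Expanding
$84(\varphi(Y_k)-\varphi(X))/\tau_k\ge0$, we find
\[
\langle B,\Delta_k\rangle\le\tau_k\Big(30\tr(F\Delta_kX^+\Delta_k)
-\tfrac{14}3\sum_i(\Delta_k)_{ii}^2\Big)+O(\tau_k^2).
\]
The entries of $\Delta_k$ on edges are nonnegative. Hence $\Delta$
vanishes on edges, and
\begin{equation}\label{second}
30\tr(F\Delta X^+\Delta)\ge\tfrac{14}3\sum_i\Delta_{ii}^2 .
\end{equation}

Put $d_i=\Delta_{ii}/6$ and $D=\diag(d_i)$. Lemma \ref{rigid} below,
applied to $\Delta_{\rm s}-DX-XD$, shows that $\Delta_{\rm s}=DX+XD$. By
(\ref{proj}),
\[
30\tr(F\Delta_{\rm s}X^+\Delta_{\rm s})=d^T(30F\circ X)d
=84|d|^2-\tfrac{28}{55}d^TXd\le84|d|^2 .
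\]
So (\ref{second}) implies
$84|d|^2-30\tr(F\Delta_{\rm a}X^+\Delta_{\rm a}^T)\ge168|d|^2$. The trace
here is nonnegative. It follows that $d=0$, $\Delta=\Delta_{\rm a}$ and
$F\Delta(I-F)=0$. Thus $F\Delta=0$, and column $i$ of $\Delta$ has the
form $(\langle z,v_j\rangle)_j$. It vanishes for $j=i$ and for $j\sim i$,
so $z=0$ by (\ref{frame}). This contradicts $|\Delta|=1$.
\end{proof}

\begin{lem}\label{rigid}
Let $\Delta$ be symmetric with $F\Delta F=0$. If $\Delta$ vanishes on the
diagonal and on all edges, then $\Delta=0$.
\end{lem}
\begin{proof}
Write $\Delta=ZV^T+VZ^T$, where $Z$ has rows $z_i\in\RR^{23}$. We may add
$V\Omega$ to $Z$ for any antisymmetric $\Omega$. Since $V^TV$ is positive
definite, the map $\Omega\mapsto V^TV\Omega+\Omega V^TV$ is invertible on
antisymmetric matrices. So we may assume that $C=V^TZ$ is symmetric.

The hypotheses say that $z_i\perp v_i$, and that
$\langle z_i,v_j\rangle=-\langle z_j,v_i\rangle$ for $i\sim j$. By
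(\ref{frame}),
\[
12|Z|^2\le\sum_{i,j}B_{ij}\langle z_i,v_j\rangle^2
=\sum_{i,j}(x_{ij}-1)\langle z_i,v_j\rangle\langle z_j,v_i\rangle .
\]
Here $\sum_{i,j}\langle z_i,v_j\rangle\langle z_j,v_i\rangle=\tr C^2=|C|^2$.
The sum with weights $x_{ij}=\langle v_i,v_j\rangle$ is the inner product
of the tensors $\sum_iz_i\otimes v_i\otimes v_i$ and
$\sum_jv_j\otimes z_j\otimes v_j$. They have the same norm, so this sum is
at most
\[
\sum_{i,j}x_{ij}^2\langle z_i,z_j\rangle=\tr\big(Z^T(X+6I)Z\big)=|C|^2+6|Z|^2 .
\]
Thus $12|Z|^2\le6|Z|^2$, and $Z=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mcl}]
Let $\mathcal B$ be the intersection of $\mathcal Y$ with a closed ball
about $X$. Take the ball so small that every matrix in $\mathcal B$ has
distinct rows and a positive diagonal, and that $X$ is the only maximum of
$\varphi$ on $\mathcal B$. By compactness, there is a $c<\varphi(X)$ such
that $\varphi\le c$ on the part of $\mathcal B$ in the bounding sphere.

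For small $\tau>0$, the positive matrix $Y_0=(1-\tau)X+\frac35\tau J$ lies
in $\mathcal B$ and has $\varphi(Y_0)>c$. Now
\[
\frac1s\ln L(Y)=\varphi(Y)+\frac ts\sum_{i\ne j}\ln y_{ij},
\]
and the last sum is bounded above on $\mathcal B$ and finite at $Y_0$. For
small $t/s$, the maximum of $L$ on $\mathcal B$ is therefore positive and
attained off the sphere. After scaling, it is a local maximum on
$\mM_{275,23}$.
\end{proof}

\section{Some comments on the new local maxima}

The construction does not conflict with the conjectures in \cite{ZJG},
which concern global maxima in rank two. In fact, when $r$ divides $n$,
the matrix (\ref{cand}) has a smaller likelihood than the block matrix
with $r$ equal blocks. To see this, let $f(y)=y-\ln(1+y)$, and note that
$f(y)/y^2$ is strictly decreasing. We have $x_{ij}\le d$ and
$\sum_jx_{ij}^2\ge nd^2/r$. Some entry of $X$ differs from both $0$ and
$d$, since $X$ is positive semidefinite and has more than $r$ distinct
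rows. Hence
\begin{align*}
l(P)+n^2&=n\varepsilon\ln(1+\varepsilon d)-\sum_{i,j}f(\varepsilon x_{ij})\\
&<n\varepsilon\ln(1+\varepsilon d)-\frac{n^2}rf(\varepsilon d).
\end{align*}
The last expression is largest at $d=r/n$, where it equals the value of
$l+n^2$ for equal blocks.

We have not determined the smallest rank in which a non-block local
maximum occurs. By Theorem \ref{mcl}, it is at most $23$ for large $s/t$.
By Lemmas \ref{extend} and \ref{bivec}, it is at most $2668$ for all
$s>t>0$. Both constructions need many dimensions, which suggests the
following.

\begin{cnj}
For all $s>t>0$ and all $n\ge3$, every local maximum of $L$ on $\mM_{n,3}$
is a block matrix.
\end{cnj}

The exponent $1/4$ in Theorem \ref{main} comes from the number of
$3$-flats, and we see no reason for it to be optimal.

\begin{cnj}
There is a constant $c>1$ such that, for all $s>t>0$ and all sufficiently
large $r$, we have $\liminf_{n\to\infty}\mu(n,r)^{1/n}\ge c^r$.
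\end{cnj}

Finally, the proof of Theorem \ref{symm} uses $s\le2t$ to keep $K$ close
to the identity. We do not know whether a local maximum can fail to be
symmetric when $s/t$ is large.

\end{document}
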